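\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Bernstein-like Inequalities for the Missing Mass:\\
A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Bernstein-like deviation bounds for the {\em missing mass} stated by
\citet{KH}. These bounds cannot be proved at full strength, because they are false: for
every deviation size $\epsilon\le 1/100$, a uniform distribution violates both the upper
and the lower deviation bound. We prove that they become true, for every distribution and
every sample size, when the exponent is multiplied by $\min\{1,\epsilon/v\}$, where $v$ is
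the weighted variance. The original bounds thus hold with their exact constants if
$v\le\epsilon$, and this condition cannot be relaxed to $v\le3\epsilon$. They also hold for
all distributions if $\epsilon\ge1/32$. The proof treats both tails at once, and one
application of Jensen's inequality replaces the thresholding, splitting and absorption of
bins.
\end{abstract}

\section{INTRODUCTION}

A sample from a discrete distribution usually leaves some outcomes unobserved. Their
combined probability $Y$, the missing mass, is the chance that one more draw will produce
something new. To predict $Y$ from its mean for a sample of size $n$, one needs estimates of
the form
\begin{align}
\PP\big(\pm(Y-\EE[Y])\ge\epsilon\big)\le\exp(-\eta(\epsilon,n)).
\end{align}
Here and below, a statement containing $\pm$ is made separately for each sign.

The first such estimates are due to \citet{MS}. \citet{MO} obtained the exponents
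$n\epsilon^2$ for upper deviations and $en\epsilon^2/2$ for lower deviations, and
\citet{BK} raised the latter to $1.92\,n\epsilon^2$. \citet{BBO} gave bounds in terms of
expected occupancy counts, and \citet{Sk20,Sk23} simplified the proofs in this line of work.
A much stronger result for small $\epsilon$ was stated by \citet{KH}, namely a
distribution-free exponent of order $n\epsilon/\ln(1/\epsilon)$.
\citet[Section 1.2.1]{Sk20} remarked that it likely contains a mistake, and objected to one
of the lemmas in its proof.

In this paper, we confirm that the statement itself is false, so that it has no proof,
simple or otherwise. We then prove a corrected statement with the same constants. It follows
from a Bennett-like inequality which depends on the distribution through a single number,
and which we derive in a few lines without modifying the distribution.

Section \ref{sec:defs} fixes the notation. Section \ref{sec:main} explains what goes wrong
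and states our results. Section \ref{sec:tools} proves three classical lemmas, of which only
the first is needed for the corrected bounds. Section \ref{sec:proofs} contains the main
proofs, and Section \ref{sec:conclusion} compares the results with earlier ones.

\section{PRELIMINARIES}
\label{sec:defs}

Let $\{w_i:i\in\cI\}$ be positive probabilities summing to one on a finite or countable set
of outcomes, or bins. We assume $|\cI|\ge2$, since otherwise $Y=0$. Draw $n\ge1$ independent
observations, and let $Y_i$ be the indicator that none of them equals $i$. It has mean
$q_i=(1-w_i)^n$ and variance $v_i=q_i(1-q_i)$. The missing mass, its mean and the
{\em weighted variance} are
\begin{align}
Y=\sum_i w_iY_i,\qquad \mu=\sum_i w_iq_i,\qquad v=\sum_i w_iv_i .
\end{align}
\citet{KH} write $\underline{\sigma}^2$ for $v$. The definitions give
\begin{align}
0<v_i\le e^{-nw_i},\qquad 0<v\le\min\{1/4,\ \mu,\ 1-\mu\}. \label{eq:basic}
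\end{align}

For $0<\epsilon<1$, the constants of \citet{KH} are
\begin{align}
\gamma_\epsilon=-2W_{-1}\Big(-\frac{\epsilon}{2\sqrt e}\Big),\qquad
c(\epsilon)=\frac{3(\gamma_\epsilon-1)}{5\gamma_\epsilon^2},
\end{align}
where $W_{-1}$ is the lower branch of the Lambert function. Equivalently, $\gamma_\epsilon$
is the solution $\gamma>2$ of $\epsilon=\gamma e^{-(\gamma-1)/2}$. The right side decreases
for $\gamma>2$ and exceeds $1$ at $\gamma=3$, so $\gamma_\epsilon>3$. Hence
$\theta:=(\gamma_\epsilon-1)/2=\ln(\gamma_\epsilon/\epsilon)$ satisfies
\begin{align}
\theta>\max\{1,\ \ln(1/\epsilon)\},\qquad c(\epsilon)\le\frac{0.3}{\theta},\qquad
\frac{d\ln c(\epsilon)}{d\ln\epsilon}
=\frac{1/(\gamma_\epsilon-1)-2/\gamma_\epsilon}{1/\gamma_\epsilon-1/2}=\frac1\theta .
\label{eq:theta}
\end{align}
In particular, $c(\epsilon)$ is increasing and $c(\epsilon)/\epsilon$ is decreasing. As
$\epsilon\to0$, we have $\gamma_\epsilon\sim2\ln(1/\epsilon)$ and
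$c(\epsilon)\sim0.3/\ln(1/\epsilon)$. From $13e^{-6}>1/32$, $16e^{-7.5}<10^{-2}$ and
$21e^{-10}<10^{-3}$, we get
\begin{align}
c(1/32)<\frac{36}{845},\qquad c(10^{-2})>\frac{9}{256}>0.035,\qquad
c(10^{-3})>\frac{4}{147}>0.027. \label{eq:values}
\end{align}

Finally, we need two estimates for Bennett's function $h(u)=(1+u)\ln(1+u)-u$:
\begin{align}
h(u)&\ge\frac{u^2}{2(1+u/3)} &&\text{for } u\ge0, \label{eq:hplus}\\
h(-u)&=\sum_{k\ge2}\frac{u^k}{k(k-1)}\le\frac{u^2}{2}+\frac{u^3}{6(1-u)}\le\frac{11}{21}u^2
&&\text{for } 0\le u\le\tfrac18. \label{eq:hminus}
\end{align}
Both sides of (\ref{eq:hplus}) vanish at $0$ together with their first derivatives, and the
second derivatives satisfy $(1+u)^{-1}\ge(1+u/3)^{-3}$.

\section{MOTIVATIONS AND MAIN RESULTS}
\label{sec:main}

We first explain why the published statement has to change, and then state what replaces it.

\subsection{The Obstruction and the Repair}

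Theorems 1 and 2 of \citet{KH} assert that, for every distribution, every $0<\epsilon<1$ and
every $n\ge\lceil\gamma_\epsilon\rceil-1$,
\begin{align}
\PP\big(\pm(Y-\mu)\ge\epsilon\big)\le e^{-c(\epsilon)\, n\epsilon}.
\tag{$\star$}\label{eq:claim}
\end{align}
This contradicts the central limit theorem for empty bins. Take $N$ equally likely bins and
$n=2N$. As $N\to\infty$, the variable $\sqrt n\,(Y-\mu)$ has a non-degenerate normal limit
(\citealp{Weiss}; this also follows from Lemma \ref{lem:empty}). For $\epsilon=n^{-1/2}$,
the left side of (\ref{eq:claim}) therefore tends to a positive number. The right side tends
to zero, because $c(\epsilon)n\epsilon\sim0.6\sqrt n/\ln n$. The condition on $n$ is met,
because $\gamma_\epsilon\sim\ln n$. The same contradiction arises if the $Y_i$ are replaced
by independent copies.

The example also locates an error. The original proof splits the bins heavier than
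$\theta/n$ and absorbs the lighter ones into one another. It then applies Bernstein's
inequality with the variance bound $\theta\epsilon/n$, computed for the {\em new} bins. In
our example nothing is split, and $\theta\epsilon/n=o(1/n)$, while the variance of $Y$ is of
order $1/n$. Absorption has removed the fluctuations that were to be bounded, and the
passage back to $Y$, justified there by Lemma 11, is invalid.

The repair is to leave the bins alone and keep $v$ in the bound. The difficulty, pointed out
by \citet{MO}, is that some weights may be far larger than $1/n$. However, (\ref{eq:basic})
says that $w_i\le\ln(1/v_i)/n$. Jensen's inequality will let us replace each $v_i$ by the
average $v$. The result is the inequality of \citet{Bennett} that one would get if no bin
were heavier than $\ln(1/v)/n$.

\subsection{Main Results}

The first theorem shows that (\ref{eq:claim}) fails even at fixed deviation sizes. It also
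refutes the two-sided version, Corollary 1 of \citet{KH}.

\begin{theorem}\label{thm:false}
Fix $0<\epsilon\le1/100$. For the uniform distribution on $N$ bins, with $n=2N$ and $N$
sufficiently large,
\begin{align}
\PP\big(\pm(Y-\mu)\ge\epsilon\big)\ \ge\ e^{-3.3\,n\epsilon^2}\ >\
2e^{-c(\epsilon)\, n\epsilon}. \label{eq:false}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:bennett}
For every distribution, every $n\ge1$ and every $\epsilon>0$,
\begin{align}
\PP\big(\pm(Y-\mu)\ge\epsilon\big)\le
\exp\Big(-\frac{nv}{\ln(1/v)}\,h\Big(\frac{\epsilon}{v}\Big)\Big). \label{eq:bennett}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:corrected}
For every distribution, every $n\ge1$ and every $0<\epsilon<1$,
\begin{align}
\PP\big(\pm(Y-\mu)\ge\epsilon\big)\le
\exp\big(-c(\epsilon)\, n\epsilon\cdot\min\{1,\epsilon/v\}\big). \label{eq:corrected}
\end{align}
Thus (\ref{eq:claim}) holds whenever $v\le\epsilon$, and in particular whenever
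$\mu\le\epsilon$. Moreover, (\ref{eq:claim}) holds for every distribution and every $n\ge1$
if $\epsilon\ge1/32$.
\end{corollary}

We show in Section \ref{sec:false} that the condition $v\le\epsilon$ cannot be relaxed to
$v\le3\epsilon$.

\section{NEGATIVE DEPENDENCE AND EMPTY BINS}
\label{sec:tools}

The ideas in this section are not new. We include proofs so that the paper is
self-contained.

\subsection{Negative Dependence}

The first lemma is usually deduced from the theory of negative association \citep{DR,MO}. We
use instead a redrawing argument familiar from Poisson approximation \citep{BHJ}.

\begin{lemma}\label{lem:decouple} {\bf [Decoupling]} \upshape
For every real $\lambda$,
\begin{align}
\ln\EE\big[e^{\lambda(Y-\mu)}\big]\le\sum_i\ln\EE\big[e^{\lambda w_i(Y_i-q_i)}\big].
\end{align}
\end{lemma}

\begin{proof}
Put $F_j=e^{\lambda w_j(Y_j-q_j)}$. Take a finite set $S\subset\cI$ and $i\notin S$, and let
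$F=\prod_{j\in S}F_j$. Redraw every observation equal to $i$ until it differs from $i$. The
new sample has the law of the old one conditioned on $Y_i=1$, and no $Y_j$ with $j\in S$ has
increased. Hence $\mathrm{Cov}(F,Y_i)=q_i(\EE[F\mid Y_i=1]-\EE[F])$ is at most $0$ if
$\lambda\ge0$, and at least $0$ if $\lambda\le0$. Since $F_i$ is an affine function of $Y_i$
whose slope has the sign of $\lambda$, we get $\EE[FF_i]\le\EE[F]\,\EE[F_i]$ in both cases.
The lemma follows by induction on $|S|$ and, for infinite $\cI$, by bounded convergence.
\end{proof}

\subsection{Empty Bins under the Uniform Distribution}

The next two lemmas serve only for the counterexamples. For the representation in the first,
see \citet{HP} and \citet{VM}. The second is an instance of Cram\'er's change of measure.

\begin{lemma}\label{lem:empty} {\bf [Empty Bins]} \upshape
For the uniform distribution on $N$ bins, the number $K=NY$ of empty bins is distributed as
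a finite sum of independent Bernoulli variables. If $n=rN$ for a fixed positive integer $r$,
then the variance $\sigma^2$ of $K$ satisfies
\begin{align}
\lim_{N\to\infty}\sigma^2/N=b_r:=e^{-r}-(r+1)e^{-2r}>0 .
\end{align}
\end{lemma}

\begin{proof}
Let $G(z)=\EE[(1+z)^K]=\EE\big[\prod_i(1+zY_i)\big]$. Expanding the product gives
\begin{align}
G(z)=\sum_{k=0}^N\binom Nk\Big(1-\frac kN\Big)^nz^k,\qquad\text{so that}\qquad
z^NG(1/z)=\Big(\frac zN\frac{d}{dz}\Big)^n(1+z)^N .
\end{align}
By Rolle's theorem, the last polynomial has only real roots. The same is then true of $G$,
and of $\EE[z^K]=G(z-1)$. The latter has no positive root and equals $1$ at $z=1$. It is
therefore a product of factors $1-p_j+p_jz$ with $0<p_j\le1$, which is the first assertion.

Next, put $q=(1-1/N)^n$. By the mean value theorem, there is $\xi$ between $1-2/N$ and
$(1-1/N)^2$ such that
\begin{align}
\frac{\sigma^2}{N}
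=q(1-q)-(N-1)\Big[\Big(1-\frac1N\Big)^{2n}-\Big(1-\frac2N\Big)^n\Big]
=q(1-q)-r\Big(1-\frac1N\Big)\xi^{n-1}. \label{eq:variance}
\end{align}
It remains to note that $q\to e^{-r}$ and $\xi^{n-1}\to e^{-2r}$.
\end{proof}

\begin{lemma}\label{lem:reverse} {\bf [Reverse Chernoff]} \upshape
Let $K$ be a finite sum of independent Bernoulli variables, and let $\sigma^2>0$ be its
variance. For $0<u\le1/2$,
\begin{align}
\PP\big(\pm(K-\EE[K])\ge u\sigma^2-2\sigma\big)\ge
\tfrac12\exp\big(-\sigma^2h(-u)-4u\sigma\big).
\end{align}
\end{lemma}

\begin{proof}
Replacing each summand $B$ by $1-B$ exchanges the two signs, so it suffices to treat
$Z=K-\EE[K]$. For $s\ge0$, let $\psi(s)=\ln\EE[e^{sZ}]$, and let $\PP_s$ have density
$e^{sZ-\psi(s)}$ with respect to $\PP$. Under $\PP_s$, the variable $Z$ has mean $\psi'(s)$
and variance
\begin{align}
\psi''(s)=\sum_j\frac{p_j(1-p_j)e^s}{(1-p_j+p_je^s)^2}
\in\big[e^{-s}\sigma^2,\ e^s\sigma^2\big],
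\end{align}
where the $p_j$ are the means of the summands. Integration gives
$\psi'(s)\ge\sigma^2(1-e^{-s})$ and $\psi(s)\ge\sigma^2(e^{-s}-1+s)$. We can therefore
choose $0<s\le-\ln(1-u)$ with $\psi'(s)=u\sigma^2$. Then $e^s\le2$ and $s\le2u$. By
Chebyshev's inequality, the event $A=\{|Z-u\sigma^2|\le2\sigma\}$ has $\PP_s(A)\ge1/2$.
Hence
\begin{align}
\PP(A)\ge\tfrac12\,e^{\psi(s)-s(u\sigma^2+2\sigma)}
\ge\tfrac12\exp\big(-\sigma^2(su-e^{-s}+1-s)-4u\sigma\big).
\end{align}
The maximum of $su-e^{-s}+1-s$ over $s$ is $h(-u)$, attained at $e^{-s}=1-u$.
\end{proof}

\section{PROOF OF THE MAIN RESULTS}
\label{sec:proofs}

The counterexamples come from Lemmas \ref{lem:empty} and \ref{lem:reverse}. The deviation
bounds use only Lemma \ref{lem:decouple}, and their proofs can be read independently.

\subsection{Proof of Theorem \ref{thm:false}: The Counterexample}
\label{sec:false}

Consider the uniform distribution with $n=rN$, and fix $0<u\le1/2$ with $ub_r>\epsilon$. By
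Lemma \ref{lem:empty}, we have $\sigma=O(\sqrt N)$, and $u\sigma^2-2\sigma\ge\epsilon N$ for
large $N$. Lemma \ref{lem:reverse} then yields
\begin{align}
\limsup_{N\to\infty}\ -\frac1n\ln\PP\big(\pm(Y-\mu)\ge\epsilon\big)\le\frac{b_r}{r}\,h(-u).
\label{eq:rate}
\end{align}
Take $r=2$, so that $0.0803<b_2<0.0804$, and $u=12.5\,\epsilon\le1/8$. Then $ub_2>\epsilon$,
and by (\ref{eq:hminus}) the right side of (\ref{eq:rate}) is at most
\begin{align}
0.0402\cdot\tfrac{11}{21}\cdot(12.5\,\epsilon)^2<3.3\,\epsilon^2 .
\end{align}
This proves the first inequality in (\ref{eq:false}). Since $c(\epsilon)/\epsilon$ is
decreasing, (\ref{eq:values}) gives $c(\epsilon)>3.5\,\epsilon$, which proves the second
for large $N$. \qed

\medskip\noindent{\bf A numerical instance.}
Let $N=10^6$, $n=2\cdot10^6$ and $\epsilon=10^{-3}$. Formula (\ref{eq:variance}) gives
$80000<\sigma^2<81000$, so $\sigma<285$. For $u=0.02$, we have
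$u\sigma^2-2\sigma>\epsilon N$, $\sigma^2h(-u)<17$ and $4u\sigma<23$. By Lemma
\ref{lem:reverse}, each tail has probability greater than $e^{-41}$. By (\ref{eq:values}),
the bound claimed in (\ref{eq:claim}) is less than $e^{-54}$.

\medskip\noindent{\bf The condition $v\le3\epsilon$ does not suffice.}
Take $n=rN$ and $\epsilon=e^{-r}/3$, so that $v\le3\epsilon$ and $b_r\le3\epsilon$. Let
$u=0.4$, for which $h(-u)<0.094$. Since $b_r/\epsilon\to3$ as $r\to\infty$, inequality
(\ref{eq:rate}) applies for large $r$, and its right side is less than $0.282\,\epsilon/r$.
On the other hand, $c(\epsilon)\epsilon\sim0.3\,\epsilon/r$. Hence, for every large $r$,
(\ref{eq:claim}) fails for both signs once $N$ is large.

\subsection{Proof of Theorem \ref{thm:bennett}: Upper and Lower Deviation Bounds}

For $0\le t\le1$, we have
\begin{align}
\ln\EE\big[e^{\pm tn(Y-\mu)}\big]
&\le\sum_iv_i\big(e^{tnw_i}-1-tnw_i\big) \label{eq:step1}\\
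&=n\int_0^t\Big(\sum_iw_iv_ie^{snw_i}-v\Big)\,ds \label{eq:step2}\\
&\le n\int_0^t\Big(\sum_iw_iv_i^{1-s}-v\Big)\,ds \label{eq:step3}\\
&\le n\int_0^t\big(v^{1-s}-v\big)\,ds. \label{eq:step4}
\end{align}
For (\ref{eq:step1}), note that $U=\pm(Y_i-q_i)$ has mean zero and $|U|\le1$, so that
$\EE[U^k]\le v_i$ for $k\ge2$. The exponential series gives
$\ln\EE[e^{xU}]\le\EE[e^{xU}]-1\le v_i(e^x-1-x)$ for $x\ge0$, and we apply Lemma
\ref{lem:decouple}. Equality (\ref{eq:step2}) is termwise integration of a non-negative
series. Inequality (\ref{eq:step3}) uses $e^{nw_i}\le1/v_i$ from (\ref{eq:basic}).
Inequality (\ref{eq:step4}) is Jensen's inequality for the concave function
$x\mapsto x^{1-s}$ and the weights $w_i$.

By (\ref{eq:basic}), $|Y-\mu|\le\max\{\mu,1-\mu\}\le1-v$, so we may assume that
$v+\epsilon\le1$. Put $L=\ln(1/v)$ and $t=\ln(1+\epsilon/v)/L$. Then $0<t\le1$ and
$v^{1-t}=v+\epsilon$, so the integral in (\ref{eq:step4}) equals $\epsilon/L-vt$. Markov's
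inequality gives
\[
\PP\big(\pm(Y-\mu)\ge\epsilon\big)
\le\exp\Big(-n\Big[(v+\epsilon)t-\frac{\epsilon}{L}\Big]\Big)
=\exp\Big(-\frac{nv}{L}\,h\Big(\frac\epsilon v\Big)\Big),
\]
which is (\ref{eq:bennett}). \qed

\subsection{Proof of Corollary \ref{cor:corrected}: The Original Constants}

Put $u=\epsilon/v$ and $g(u)=h(u)/u$. The exponent in (\ref{eq:bennett}) is
$n\epsilon\,g(u)/L$, where $L=\ln(1/v)=\ln(1/\epsilon)+\ln u$.

Suppose that $u\ge1$. We have $g(1)=2\ln2-1>0.3$, and
$xg'(x)=1-\ln(1+x)/x\ge1-\ln2>0.3$ for $x\ge1$. Thus $g(u)\ge0.3\,(1+\ln u)$. By
(\ref{eq:theta}), $L\le\theta\,(1+\ln u)$, and so $g(u)/L\ge0.3/\theta\ge c(\epsilon)$.

Suppose that $u<1$. Then $g(u)\ge3u/8$ by (\ref{eq:hplus}), and $L\le\theta$. Hence
$g(u)/L\ge c(\epsilon)\,u$. This proves (\ref{eq:corrected}).

For the last assertion, only the case $1/32\le\epsilon<v\le1/4$ remains. The function
$x\mapsto(x+\epsilon/3)\ln(1/x)$ increases on $[\epsilon,1/4]$, since its derivative there
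is at least $\ln4-4/3>0$. So (\ref{eq:hplus}) gives
\begin{align}
\frac{g(u)}{L}\ge\frac{\epsilon}{2(v+\epsilon/3)\ln(1/v)}
\ge\frac{1}{(1/\epsilon+4/3)\ln2}.
\end{align}
We must therefore check that $\phi(\epsilon):=c(\epsilon)(1/\epsilon+4/3)\ln2\le1$ on
$[1/32,1/4]$. On this interval $\gamma_\epsilon>4$, because $4e^{-3/2}>1/4$. Hence
$\theta>3/2$, and (\ref{eq:theta}) gives
\begin{align}
\frac{d\ln\phi}{d\ln\epsilon}=\frac1\theta-\frac{1}{1+4\epsilon/3}<\frac23-\frac34<0 .
\end{align}
By (\ref{eq:values}),
$\phi(\epsilon)\le\phi(1/32)<\frac{36}{845}\cdot\frac{100}{3}\cdot0.7<1$. \qed

\section{CONCLUSIONS}
\label{sec:conclusion}

As a distribution-free statement, (\ref{eq:claim}) is false for $\epsilon\le1/100$ and true
for $\epsilon\ge1/32$. By Theorem \ref{thm:false}, no distribution-free exponent valid for
all large $n$ can exceed $3.3\,n\epsilon^2$ in the first range. A change of constants
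therefore cannot rescue the order $n\epsilon/\ln(1/\epsilon)$, and the variant stated by
\citet{K15}, which has this order, is false as well. The order is correct when the weighted
variance is at most the deviation size, and then no condition on the sample size is needed.

The closest earlier arguments are those of \citet[Propositions 3.7 and 3.8]{BBO} and
\citet{Sk20}. Both combine negative dependence with a termwise estimate like
(\ref{eq:step1}), and Skorski treats the two tails together. The comparison of $nw_i$ with
$\ln(1/q_i)$ is used by \citet{MO} and \citet{BK}. What we add is the passage from
(\ref{eq:step2}) to (\ref{eq:step4}), which gives a closed form in $v$ alone and which we
have not seen elsewhere. It requires neither a modification of the bins nor the Kearns--Saul
inequality.

For comparison, the exponent $n\epsilon^2$ of \citet{MO} implies the upper deviation case of
(\ref{eq:claim}) for $\epsilon\ge0.046$, a range that Corollary \ref{cor:corrected}
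enlarges. The exponent $1.92\,n\epsilon^2$ of \citet{BK} implies the lower deviation case
for $\epsilon\ge0.021$, which is a larger range than ours. We have not determined the exact
points at which the distribution-free claim starts to hold. This leaves
$0.01<\epsilon<1/32$ undecided for upper deviations, and $0.01<\epsilon<0.021$ for lower
deviations.

\end{document}
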